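# One Operating Point or Many? Limits of Switching in Computation–Transmission Status Update Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge computing, a source that pre-processes an update for $p$ time units can send it in $g(p)$ time units, and the usual design fixes one operating point $p$ for all updates. We ask how much is gained in age of information (AoI) by changing $p$ from packet to packet. We first take deterministic service times and jobs generated at will. If $g$ is convex, no schedule has smaller average AoI than the best fixed point. For arbitrary $g$, switching improves average AoI by a factor of at most $3/(2\sqrt2)\approx1.061$, and this factor is attained. If $g$ is log-convex and strictly decreasing, fixed points achieve the whole tradeoff between average AoI and average peak AoI, which can fail for linear $g$. With three or more servers, switching can help even on a convex set of operating points, and the sharp factor over all such tandems is $12/11$. Finally, for convex positive $g$ and memoryless non-preemptive transmission, a fixed computation time with Poisson arrivals of rate $\lambda$ and a single replacement buffer achieves at most $5/4$ times the average AoI of any causal policy, plus $1/\lambda$.

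## I. Introduction

Many monitoring applications process data at the source in order to shorten its transmission, and both steps make the data older. Age of information [1] and peak AoI [2] measure this staleness. References [3], [4] show that deliberate waiting can reduce AoI, while [5] shows that deterministic service is best under first come first serve but worst under preemption. Zou, Ozel and Subramaniam [6], [7] introduce a tandem of a computation server and a transmission server whose mean service times are linked by a decreasing function $g$. They evaluate both age metrics and select an operating point on $g$ numerically. References [8], [9] also optimize an amount of processing that stays constant over time.

Some works let this amount vary. Reference [10] pre-processes each packet with a fixed probability, and [11] chooses processing times under distortion constraints with negligible transmission time. Reference [12] decides for each update whether to pre-process it under an energy cost, but its device never computes and transmits at the same time. Closest to our setting, [13] schedules a deterministic tandem whose service times differ between packets. There the sequence of service times is given and only the timing is optimized.

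In this paper, we ask whether the operating point of [6] should be held fixed at all. The two servers work in parallel, so a long computation can overlap the long transmission of a raw packet. Moreover, the area under the age curve is not a convex function of the service times, so convexity of $g$ does not settle the question by Jensen's inequality. To the best of our knowledge, no earlier work gives sharp bounds on the gain from switching in this tandem.

For deterministic service, we show that the gain in average AoI is zero for convex $g$ (Theorem 1) and has the sharp worst case factor $3/(2\sqrt2)$ in general (Theorem 2). We then treat the tradeoff with peak AoI for log-convex $g$ (Theorem 3) and longer tandems with convex sets of operating points (Theorem 4). Theorem 5 returns to the memoryless transmitter of [6] with convex $g$, and gives a guarantee that we do not claim to be sharp. An example then shows that, with an adaptive operating point, random non-preemptive transmission can beat deterministic transmission of the same mean.

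## II. The Tandem Model with Variable Operating Points

We consider a computation server followed by a transmitter. A job starts to age when its computation starts. Its computation time $p$ is chosen from a bounded set $\mathcal P\subset[0,\infty)$. Its transmission then takes $g(p)$, where $g\ge0$ is bounded and nonincreasing. When we call $g$ convex, we mean that $\mathcal P=[P_{min},P_{max}]$ and that $g$ is continuous and convex on it.

Here $g$ acts on each packet, whereas in [6] it links the two means. The conventions agree when the computation time is constant. Transmission is deterministic except in Section III-E.

### A. Schedules

Each server handles one job at a time without suspending it, and a service of length zero also needs a free server. A schedule may start jobs at any time and may buffer, reorder or discard packets. Our lower bounds therefore hold for every arrival process as well.

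We index by $i=0,1,\dots$ only the packets whose delivery lowers the age $\Delta(t)$. Packet $i$ has time stamp $t_i\ge0$, computation time $P_i$, transmission time $S_i=g(P_i)$ and delivery time $t_i'$, with $t_i'\to\infty$. Let $X_i=t_i-t_{i-1}$, $Y_i=t_i'-t_{i-1}'$ and $T_i=t_i'-t_i$. Every schedule satisfies
$$X_i\ge P_{i-1},\qquad Y_i\ge S_i,\qquad T_i\ge P_i+S_i. \tag{1}$$
The $i$th peak is $A_i=X_i+T_i=T_{i-1}+Y_i$. Average AoI and average peak AoI are
$$\bar\Delta=\limsup_{t\to\infty}\frac1t\int_{t_0'}^t\Delta(v)\,dv,\qquad \bar A=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nA_i .$$

### B. Fixed Operating Points

With $p$ fixed, starting a job every $\max\{p,g(p)\}$ time units gives average AoI and average peak AoI
$$D(p)=p+g(p)+\tfrac12\max\{p,g(p)\},\qquad \Pi(p)=p+g(p)+\max\{p,g(p)\}.$$
These are the best values for that $p$, by Theorem 1 below with $\mathcal P=\{p\}$. Our benchmark is $V=\inf_{p\in\mathcal P}D(p)$, which we assume is positive.

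### C. Excess Area

We use the area decomposition of [1] and, as in [4], compare the age with a level $\theta>0$. The excess area $R_n(\theta)=\int_{t_0'}^{t_n'}(\Delta(t)-\theta)\,dt$ has two forms:
$$R_n(\theta)=\sum_{i=1}^nY_i\Big(\frac{Y_i}2+T_{i-1}-\theta\Big), \tag{2}$$
$$R_n(\theta)=\sum_{i=1}^nX_i\Big(\frac{X_i}2+T_i-\theta\Big)+\frac{(T_n-\theta)^2-(T_0-\theta)^2}2. \tag{3}$$
They agree because their summands equal $\frac12[(A_i-\theta)^2-(T_{i-1}-\theta)^2]$ and $\frac12[(A_i-\theta)^2-(T_i-\theta)^2]$. Note that $\bar\Delta<\theta$ implies $R_n(\theta)\to-\infty$. Below, $x_+=\max\{x,0\}$, and $C$ denotes a constant that does not depend on $n$.

## III. Evaluating the Gain from Switching

### A. Average AoI under a Convex Tradeoff

In this subsection, we extract a good fixed point from an arbitrary schedule. We average the operating points, weighting each packet by how far below the level $\theta$ it brings the age.

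**Lemma 1.** *Let $g$ be convex and $\xi>0$. Let $P\in\mathcal P$ and $u\ge0$ be random variables with $u\le\theta-P-g(P)$ whenever $u>0$. Suppose that*
$$\mathbb E[u(P/2-u)]<0\quad\text{and}\quad\mathbb E[u(\xi g(P)-u)]<0 .$$
*Then $p=\mathbb E[uP]/\mathbb E[u]$ satisfies $p+g(p)+\max\{p/2,\xi g(p)\}<\theta$.*

*Proof.* The hypotheses force $\mathbb E[u]>0$. Write $\langle Z\rangle=\mathbb E[uZ]/\mathbb E[u]$. Convexity gives $\langle g(P)\rangle\ge g(p)$. Hence $\max\{p/2,\xi g(p)\}<\langle u\rangle\le\theta-p-g(p)$. ∎

**Theorem 1.** *If service is deterministic and $g$ is convex, every schedule has $\bar\Delta\ge V$ and $\bar A\ge\min_p\Pi(p)$.*

*Proof.* Take $\theta>\bar\Delta$ and let $u_i=(\theta-T_i)_+\in[0,\theta]$. For all real $h,a,b$,
$$\frac{h^2}2-ha\ \ge\ b(h-2b)+b^2-a^2, \tag{4}$$
since the difference of the two sides is $\frac12[(h-a-b)^2+(a-b)^2]$. We apply (4) with $(h,a,b)=(X_i,u_i,u_{i-1})$. Using $T_i-\theta\ge-u_i$ and $X_i\ge P_{i-1}$, we get
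$$\sum_{i=1}^nX_i\Big(\frac{X_i}2+T_i-\theta\Big)\ \ge\ \sum_{i=0}^{n-1}u_i(P_i-2u_i)-\theta^2. \tag{5}$$
Applying (4) to (2) with $(h,a,b)=(Y_i,u_{i-1},u_i)$ gives in the same way
$$R_n(\theta)\ge\sum_{i=0}^{n-1}u_i(S_i-2u_i)-C. \tag{6}$$
Since $R_n(\theta)\to-\infty$, the sums on the right of (5) and (6) are both negative for large $n$. Lemma 1, with $\xi=1/2$ and $i$ uniform on $\{0,\dots,n-1\}$, gives a point with $D(p)<\theta$. Thus $V\le\bar\Delta$.

For the peaks, let $\bar P$ and $\bar S$ be the averages of $P_i$ and $S_i$ over $1\le i\le n$. By (1),
$$\frac1n\sum_{i=1}^nA_i\ge\bar P+\bar S+\max\{\bar P,\bar S\}-\frac Cn\ge\Pi(\bar P)-\frac Cn. \qquad∎$$

### B. Average AoI under an Arbitrary Tradeoff

We now drop convexity. This covers, for example, a finite list of compression modes.

**Theorem 2.** *If service is deterministic, then for every $g$ and every schedule,*
$$\bar\Delta\ \ge\ \frac{2\sqrt2}3\,V .$$
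*Equality holds for a continuous concave $g$ and a schedule that alternates between two operating points.*

*Proof.* Scale time so that $V=3$, and put
$$\theta=2\sqrt2,\qquad r=\theta-2\approx0.828,\qquad c=2-r=\sqrt2\,r .$$

*1) The extremal schedule.* Let $g(p)=\min\{2-2p/3,\ 3-3p/2\}$ on $[0,2]$. Then $D(p)=3$ for every $p$. Start a job with $p=0$ at time $0$ and a job with $p=2$ at time $r$, and repeat with period $r+2$. The first job uses the transmitter on $[0,2]$, and the second uses the computation server on $[r,r+2]$. Each delivery resets the age to $2$, and the gaps between deliveries alternate between $r$ and $2$. Hence
$$\bar\Delta=2+\frac{r^2+4}{2(r+2)}=2\sqrt2 .$$

*2) Reduction to pairs of packets.* Now take any $g$ and any schedule. Call packet $i$ *fresh* if $T_i\le\theta$. If only finitely many packets are fresh, then $\bar\Delta\ge\theta$. Otherwise, let $i<j$ be consecutive fresh packets and let $A^*=\max\{A_{i+1},\dots,A_j\}$.

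All packets between $i$ and $j$ have system time above $\theta$, so $T_{i+1}\ge T_j$ and $T_{j-1}\ge T_i$. Applying (1) to $A_{i+1}$ and $A_j$ gives
$$A^*\ge\max\{P_i+T_j,\ T_i+S_j\}. \tag{7}$$
For adjacent packets that do not wait, this is the peak constraint in [13].

On $(t_i',t_j')$, the age is below $\theta$ only during its initial rise from $T_i$. It also climbs to $A^*$, and it never rises faster than unit rate. Therefore
$$2\int_{t_i'}^{t_j'}(\Delta(t)-\theta)\,dt\ \ge\ (A^*-\theta)_+^2-(\theta-T_i)^2. \tag{8}$$

Multiply $(P_i,S_i)$ by $3/D(P_i)\le1$. The resulting pair $(p_i,s_i)$ has one of two types, for some $x_i\in[0,2/5]$:
$$\text{(Tx)}:\ (3x_i,\ 2-2x_i),\qquad\qquad\text{(Co)}:\ (2-2x_i,\ 3x_i).$$
In both cases $\theta-T_i\le\theta-p_i-s_i=r-x_i$. By (7), the right side of (8) is at least $M_{ij}^2-(r-x_i)^2$, where
$$M_{ij}=\max\{p_i-r+x_j,\ \ s_j-r+x_i,\ \ 0\}.$$

*3) A potential function.* We construct a potential of the kind used to certify minimum mean cycles in graphs. Let $\kappa(x)=(3x-r)_+^2$. For $x\in[0,2/5]$,
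$$\kappa(x)\le x^2\qquad\text{and}\qquad(c-2x)^2+\kappa(x)\ge(r-x)^2. \tag{9}$$
The first inequality holds because $2x<r$. The second holds for $x\le1/3$ because $c-r>1/3$. For $x\ge1/3$ we have $3x>r$, and Cauchy–Schwarz with weights $(3,2)$ gives
$$(c-2x)^2+(3x-r)^2\ge\frac{(3c-2r)^2}{13}=0.265\ldots>\frac14>(r-x)^2 .$$

Define
$$(a_i,b_i)=\begin{cases}\big(\kappa(x_i),\ (r-x_i)^2-\kappa(x_i)\big)&\text{for type (Tx)},\\[2pt] \big((r-x_i)^2-\kappa(x_i),\ \kappa(x_i)\big)&\text{for type (Co)}.\end{cases}$$
We claim that $M_{ij}^2\ge a_i+b_j$. There are four cases. In the last two, $x\ge y$ denote the larger and the smaller of $x_i$ and $x_j$.

- *$i$ and $j$ are both (Tx).* Here $M_{ij}\ge(c-2x_j)+x_i$, and both terms are nonnegative. By (9), $M_{ij}^2\ge x_i^2+(c-2x_j)^2\ge a_i+b_j$.
- *$i$ and $j$ are both (Co).* Here $M_{ij}\ge(c-2x_i)+x_j$, and the same argument applies.
- *$i$ is (Tx) and $j$ is (Co).* Here $M_{ij}=(3x+y-r)_+$ and $a_i+b_j=\kappa(x)+\kappa(y)$. If $3x\le r$, this sum is zero. Otherwise $M_{ij}^2\ge\kappa(x)+y^2\ge\kappa(x)+\kappa(y)$.
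- *$i$ is (Co) and $j$ is (Tx).* Here $M_{ij}=c+x-2y\ge c-y\ge\sqrt2(r-y)$. Hence $M_{ij}^2\ge(r-x)^2+(r-y)^2\ge a_i+b_j$.

Since $a_i+b_i=(r-x_i)^2$, the right side of (8) is at least $b_j-b_i$. These terms telescope and the $b_i$ are bounded. So $R_n(\theta)$ is bounded below along the fresh packets, and $\bar\Delta\ge\theta$. ∎

### C. The Tradeoff with Average Peak AoI

Reference [6] minimizes $\omega_1\bar\Delta+\omega_2\bar A$ over the operating point. Theorem 1 covers each term separately, but it does not extend to their sum.

**Example 1.** Let $g(p)=7(11-p)/4$ on $[7,10]$, so that $D(p)+\Pi(p)=38.5$ for every $p$. Alternate long blocks of equal duration at $p=7$, where $(D,\Pi)=(17.5,21)$, and at $p=10$, where $(D,\Pi)=(16.75,21.75)$. The first point delivers ten packets for every seven of the second. As the block length grows, $\bar\Delta\to17.125$ and $\bar A\to(10\cdot21+7\cdot21.75)/17\approx21.309$. The sum is below $38.5$.

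This effect disappears when $g$ is curved enough, as it is for the choice $g(p)=B_0e^{-\alpha p}$ in [6].

**Theorem 3.** *Let service be deterministic, and let $g$ be positive, continuous, strictly decreasing and log-convex on $[P_{min},P_{max}]$. For every schedule there is a single $p$ with $D(p)\le\bar\Delta$ and $\Pi(p)\le\bar A$.*

*Proof.* Suppose not. The functions $g$, $D$ and $\Pi$ are convex. By Theorem 1, the sets $\{D\le\bar\Delta\}$ and $\{\Pi\le\bar A\}$ are then nonempty disjoint closed intervals. Choose $\bar p$ in the gap between them such that $g$ is differentiable at $\bar p$ and $g(\bar p)\ne\bar p$. Then
$$\theta:=D(\bar p)>\bar\Delta,\qquad\rho:=\Pi(\bar p)>\bar A,\qquad D'(\bar p)\,\Pi'(\bar p)<0 .$$

*1) A curvature bound.* Call the server with the longer service time at $\bar p$ the bottleneck. For any operating point, let $h$ be its service time at that server and $G(h)$ its service time at the other. Thus $G=g$ or $G=g^{-1}$. Let $\bar h$ correspond to $\bar p$, and put $\bar G=G(\bar h)<\bar h$ and $k=-G'(\bar h)$. Near $\bar h$ we have $D=3h/2+G$ and $\Pi=2h+G$, so $3/2<k<2$. We claim that every operating point satisfies
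$$G(h)-\bar G+k(h-\bar h)\ \ge\ \frac{(h-\bar h)^2}{2\max\{h,\bar h\}}. \tag{10}$$

Let $z=h/\bar h-1$ and $\psi(z)=e^{-z}-1+z$. We bound $\ln g$ below by its tangent at $\bar p$.

- If $G=g$, the left side of (10) is at least $\bar G\,\psi(k\bar hz/\bar G)\ge k\bar h\,\psi(z)$. The last step uses that $\psi$ is convex, $\psi(0)=0$ and $k\bar h\ge\bar G$.
- If $G=g^{-1}$, the left side is at least $k\bar h\,(z-\ln(1+z))$.

Both $\psi(z)$ and $z-\ln(1+z)$ are at least $z^2/(2\max\{1,1+z\})$. For $z\le0$, this holds because their second derivatives are at least $1$. For $z\ge0$, their first derivatives at $v\in[0,z]$ are at least $v/(1+v)\ge v/(1+z)$. This proves (10).

*2) A comparison function.* Put $\gamma=\bar h(k-\frac32)/(2-k)>0$, and for $h\ge0$ let
$$\tau(h)=\bar h+\bar G+\frac{\bar h-h}2\Big(1+\frac\gamma{h+\gamma}\Big).$$
This function is decreasing, and direct expansion gives two identities, the second for every real $T$:
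$$\tau(h)=\bar h+\bar G-(k-1)(h-\bar h)+\frac{k-3/2}{h+\gamma}(h-\bar h)^2,$$
$$(h+\gamma)(T-\tau(h))=h\Big(\frac h2+T-\theta\Big)+\gamma(h+T-\rho). \tag{11}$$
We have $k-\frac32<\frac12$ and $(k-\frac32)/\gamma=(2-k)/\bar h<1/(2\bar h)$. So the quadratic term in the first identity is at most the right side of (10). It follows that $h+G(h)\ge\tau(h)$ at every operating point.

Let $\Psi(h)=\int_0^h(v+\gamma)\tau'(v)\,dv\le0$. For all $h,h'\ge0$,
$$(h+\gamma)(\tau(h')-\tau(h))\ \ge\ \Psi(h')-\Psi(h), \tag{12}$$
since the difference is $\int_h^{h'}(h-v)\tau'(v)\,dv\ge0$.

*3) Summation.* Let $J_n=R_n(\theta)+\gamma\sum_{i=1}^n(A_i-\rho)$. By the choice of $\bar p$, we have $J_n\to-\infty$.

If the computation server is the bottleneck, then $T_i\ge\tau(P_i)\ge\tau(X_{i+1})$. We use this for $i<n$, and $T_n\ge\tau(P_n)$ for the last term. Then (3), (11) and (12) give
$$J_n\ge\sum_{i=1}^n(X_i+\gamma)(T_i-\tau(X_i))-C\ge\Psi(P_n)-\Psi(X_1)-C.$$
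If the transmitter is the bottleneck, then $T_0\ge\tau(S_0)$, and $T_i\ge\tau(S_i)\ge\tau(Y_i)$ for $i\ge1$. Then (2), (11) and (12) give
$$J_n=\sum_{i=1}^n(Y_i+\gamma)(T_{i-1}-\tau(Y_i))\ge\Psi(S_0)-\Psi(Y_n)\ge\Psi(S_0).$$
In both cases $J_n$ is bounded below, which is a contradiction. ∎

### D. Longer Tandems

An edge server often has to decompress or finish processing what it receives [8]. We therefore consider $N$ deterministic servers in tandem. An operating point is now a vector $\mathbf p$ of service times from a set $\mathcal K\subset[0,\infty)^N$, and the benchmark is
$$V=\min_{\mathbf p\in\mathcal K}\Big(\|\mathbf p\|_1+\tfrac12\|\mathbf p\|_\infty\Big).$$
Theorem 1 turns out to be special to two servers.

**Theorem 4.** *If $\mathcal K$ is compact and convex, every schedule has $\bar\Delta\ge\frac{11}{12}V$. No larger constant holds for all $N$ and all such $\mathcal K$. For $N=3$, there are a convex $\mathcal K$ and a schedule with $\bar\Delta=\frac{23}{24}V$.*

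*Proof. 1) Lower bound.* By the minimax theorem, there is a probability vector $\mathbf w$ with $\|\mathbf p\|_1+\frac12\mathbf w\cdot\mathbf p\ge V$ on $\mathcal K$. Also $\|\mathbf p\|_1\ge2V/3$ on $\mathcal K$. Hence $u_i=(V-T_i)_+$ satisfies both $u_i\le\frac12\mathbf w\cdot\mathbf p_i$ and $u_i\le V/3$. By time $t_n'$, each server has worked for at most $t_n'$ time units. Therefore
$$-R_n(V)\le\frac12\sum_{i<n}u_i^2\le\frac V{12}\sum_{i<n}\mathbf w\cdot\mathbf p_i\le\frac V{12}\,t_n',$$
which gives the bound.

*2) Three servers.* For $N=2m+1$, let $\mathcal K$ consist of the vectors
$$(a/m,\dots,a/m,\ s,\ b/m,\dots,b/m),\qquad a,b,s\ge0,\quad a+b+\tfrac32s=1,$$
with $s$ in the middle position. Then $V=1$. For $m=1$, start $(0,\frac23,0)$ at time $0$ and $(\frac12,0,\frac12)$ at time $\frac16$, and repeat with period $\frac23$. The second packet crosses the middle server at time $\frac23$, between two services. In each period the age rises from $\frac23$ to $\frac76$, and then from $1$ to $\frac76$. Its average is $\frac{23}{24}$.

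*3) Sharpness.* Take an integer $J\le m/3$ and the period $\frac23+\frac{J+1}m$. Start a packet with $s=\frac23$ at time $0$. For $j=1,\dots,J$, start a packet with $s=0$ and $a=\frac23+\frac jm-\frac j{3J}$ at time $\frac j{3J}$. It crosses the idle middle server at time $\frac23+\frac jm$ and is delivered at time $1+\frac j{3J}$.

Consecutive packets, also across periods, are at least $1/m$ apart at generation, at entry to and exit from the middle server, and at delivery. The other hand-over times interpolate these linearly, and each outer service lasts at most $1/m$. So no two packets conflict.

In each period, the age rises from $\frac23$ to $1$ and then stays between $1$ and $1+\max\{\frac1{3J},\frac{J+1}m\}$. Letting $m\to\infty$ and then $J\to\infty$ gives $\bar\Delta\to1-\frac{1/18}{2/3}=\frac{11}{12}$. ∎

### E. Random Transmission Times

We return to two servers and let $S_i=g(P_i)Z_i$. Here $Z_i$ has mean one and is independent of the history $\mathcal F_i$ up to the start of transmission $i$. Transmissions are not preempted, and packets are sent in the order of their time stamps.

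A *causal policy* may use the whole past to start, stop or abandon computations and to manage the buffer. We require $\mathbb E[(t_n')^2]<\infty$ and $\mathbb E[t_n']\to\infty$. As in [4], its average AoI is
$$\bar\Delta=\limsup_{n\to\infty}\ \mathbb E\Big[\int_{t_0'}^{t_n'}\Delta(t)\,dt\Big]\Big/\,\mathbb E[t_n'-t_0'].$$

We compare such policies with the queue of [6], which uses no feedback. Its jobs arrive as a Poisson process of rate $\lambda$ and are dropped if the computation server is busy. The transmitter buffers only the latest packet. Let $\Delta_\lambda(p)$ be the stationary average AoI of this queue when every computation lasts exactly $p$.

**Theorem 5.** *Let $g$ be convex and positive, and let the $Z_i$ be exponential. Every causal policy satisfies*
$$\bar\Delta\ \ge\ V_e:=\min_p\Big(p+g(p)+\max\Big\{\frac p2,\frac{5g(p)}8\Big\}\Big).$$
*A minimizing $p$ satisfies $\Delta_\lambda(p)\le\frac54V_e+\frac1\lambda$.*

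*Proof. 1) Lower bound.* Take $\theta>\bar\Delta$, so that $\mathbb E[R_n(\theta)]\to-\infty$. Let $s_i=g(P_i)$, $\hat T_i=\mathbb E[T_i\mid\mathcal F_i]\ge P_i+s_i$ and $u_i=(\theta-\hat T_i)_+$. Since $X_i$ is determined by $\mathcal F_i$, (3) and Jensen's inequality give
$$\mathbb E[R_n(\theta)]\ge\mathbb E\Big[\sum_{i=1}^nX_i\Big(\frac{X_i}2+\hat T_i-\theta\Big)+\frac{(\hat T_n-\theta)^2}2\Big]-C. \tag{13}$$
The derivation of (5) applies with $\hat T_i$ in place of $T_i$. Hence $\mathbb E\sum_{i<n}u_i(P_i/2-u_i)<0$ for large $n$.

Transmission $i+1$ starts no earlier than $t_i'$, so $X_{i+1}+\hat T_{i+1}\ge T_i$. Writing the summands of (13) as differences of squares, we get
$$2\,\mathbb E[R_n(\theta)]\ge\sum_{i=0}^{n-1}\mathbb E\big[(T_i-\theta)_+^2-(\hat T_i-\theta)^2\big]-C .$$
We condition the $i$th term on $\mathcal F_i$. If $u_i=0$, it is nonnegative by Jensen's inequality. If $u_i>0$, then $T_i-\theta=s_i(Z_i-1)-u_i$, and the term equals
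$$2s_i^2e^{-1-u_i/s_i}-u_i^2=u_is_i\,f(u_i/s_i),\qquad f(v)=\frac{2e^{-1-v}}v-v .$$
The function $f$ is convex and decreasing. Also $f(5/8)>0$, because $2e^{-13/8}=0.393\ldots>25/64$. Thus $f(v)\ge K(5/8-v)$ with $K=-f'(5/8)>0$.

In both cases the term is at least $Ku_i(5s_i/8-u_i)$. Hence $\mathbb E\sum_{i<n}u_i(5s_i/8-u_i)<0$ for large $n$. Lemma 1, with $\xi=5/8$ and an independent uniform index $i$, gives $V_e<\theta$.

*2) Upper bound.* Let $s=g(p)$ and $x=p/s$. We use the equivalent queue of [6], in which a replaced packet is regarded as delivered together with the packet sent in its place. Counting all jobs that enter the computation server,
$$\Delta_\lambda(p)=\frac{\mathbb E[XT]+\mathbb E[X^2]/2}{\mathbb E[X]},$$
where $X-p$ is exponential with rate $\lambda$.

Let $p_B$ be the probability that a packet finds the transmitter busy. Given $X$, this probability is $e^{-X/s}$ if the previous packet found it idle, and $(1+X/s)e^{-X/s}$ otherwise. Both decrease in $X\ge p$, and the previous state is independent of $X$. Thus
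$$\Pr[\text{busy}\mid X]\le e^{-x}(1+p_Bx).$$
Averaging gives $p_B\le\varphi(x):=1/(e^x-x)$, and substituting back gives $\Pr[\text{busy}\mid X]\le\varphi(x)$. Now $\mathbb E[T\mid X]=p+s+s\Pr[\text{busy}\mid X]$ and $\mathbb E[X^2]/(2\mathbb E[X])\le p/2+1/\lambda$. Therefore
$$\Delta_\lambda(p)\le\frac{3p}2+s+s\,\varphi(x)+\frac1\lambda. \tag{14}$$

It remains to show that $\varphi(x)\le\frac{33}{32}-\frac x4$ for $x\le\frac54$, and that $\varphi(x)\le\frac14+\frac{3x}8$ for $x\ge\frac54$. On $[0,\frac54]$,
$$\Big(\frac{33}{32}-\frac x4\Big)\Big(1+\frac{x^2}2+\frac{x^3}6\Big)-1=\frac{(x-1/4)^2}2+\frac{x^2(3+9x-8x^2)}{192}\ge0,$$
which proves the first bound. The second follows because $\varphi$ is decreasing and the two bounds agree at $x=\frac54$. ∎

Since $V_e\ge V$, no causal policy over a memoryless transmitter beats the best fixed point over a deterministic one. This is not true of every transmission time distribution.

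**Example 2.** Let $g(p)=2-2p/3$ on $[0,\frac65]$. With deterministic transmission, Theorem 1 gives $\bar\Delta\ge3$ for every schedule. Now let $Z_i=1\pm\frac1{10}$ with equal probabilities, and take $P_0=\frac35$. Start job $i+1$ exactly $q_i=\frac15+\frac23P_i$ time units before the expected end of transmission $i$. When that transmission actually ends, stop computing and send the new packet.

If $P_i\in[0,\frac65]$, then $q_i\in[\frac15,1]$, $q_i<g(P_i)$ and $|S_i-g(P_i)|\le\frac15$. So the policy is feasible, and $P_{i+1}=q_i+S_i-g(P_i)$ again lies in $[0,\frac65]$.

Let $z_i=P_i-\frac35$. Then $z_{i+1}=\frac23z_i+S_i-g(P_i)$, so $\mathbb E[z_i]=0$, and $\mathbb E[z_i^2]\ge(3/25)^2$ for $i\ge1$. Moreover $X_{i+1}=\frac85-\frac{z_i}3$ and $\mathbb E[T_{i+1}\mid\mathcal F_i]=\frac{11}5+\frac{2z_i}9$. Hence
$$\mathbb E\Big[X_{i+1}\Big(\frac{X_{i+1}}2+T_{i+1}-3\Big)\Big]=\mathbb E\Big[\Big(\frac85-\frac{z_i}3\Big)\frac{z_i}{18}\Big]=-\frac{\mathbb E[z_i^2]}{54}.$$
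All $X_i$ and $T_i$ are bounded, so (3) gives $\bar\Delta<3$. The gain is very small. It shows, however, that determinacy need not be optimal once the operating point can react to the channel.

## IV. Numerical Results and Discussion

We evaluate our expressions for the parameters of [6], namely $g(p)=15e^{-0.1p}$ on $[1,10]$. With deterministic transmission, both $D$ and $\Pi$ are minimized where $p=g(p)\approx7.26$. This gives average AoI $18.15$ and average peak AoI $21.78$, and by Theorem 1 no schedule improves either value.

With exponential transmission, $V_e\approx18.93$, while (14) gives $\Delta_\lambda(9)\le21.71+1/\lambda$. For large $\lambda$, the queue of [6] with a constant computation time is therefore within $15\%$ of every causal non-preemptive policy. This includes policies that use feedback, waiting and adaptive computation.

The table lists the worst case of $V/\bar\Delta$ under deterministic service.

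| System | Supremum of $V/\bar\Delta$ |
|---|---|
| Two servers, convex $g$ | $1$ |
| Two servers, arbitrary $g$ | $3/(2\sqrt2)$ |
| Three servers, convex $\mathcal K$ | between $24/23$ and $12/11$ |
| Any number of servers, convex $\mathcal K$ | $12/11$ |

## V. Conclusions

We studied whether a computation–transmission tandem should change its operating point from packet to packet. With two deterministic servers, one point minimizes average AoI when the tradeoff is convex, and it loses at most the sharp factor $3/(2\sqrt2)$ otherwise. Convexity no longer suffices when there is a third server or when the two age metrics are combined. For the combined metrics, a strictly decreasing log-convex tradeoff does suffice. The exact factor for three servers and the best constant for memoryless transmission remain open.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

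[2] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, 2016.

[3] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[4] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[5] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv preprint, 2018.

[6] P. Zou, O. Ozel, and S. Subramaniam, "Trading off computation with transmission in status update systems," arXiv:1907.00928, 2019.

[7] P. Zou, O. Ozel, and S. Subramaniam, "Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing," arXiv:1912.02692, 2019.

[8] Q. Kuang, J. Gong, X. Chen, and X. Ma, "Analysis on computation-intensive status update in mobile edge computing," arXiv:2002.06400, 2020.

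[9] V. Tripathi, L. Ballotta, L. Carlone, and E. Modiano, "Computation and communication co-design for real-time monitoring and control in multi-agent systems," arXiv:2108.03122, 2021.

[10] P. Zou, X. Wei, O. Ozel, T. Lan, and S. Subramaniam, "Timely probabilistic data preprocessing in mobile edge computing," in *Proc. IEEE WCNC*, 2021.

[11] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion," in *Proc. IEEE ITW*, 2019.

[12] X. Wang, M. Fang, C. Xu, H. H. Yang, X. Sun, X. Chen, and T. Q. S. Quek, "When to preprocess? Keeping information fresh for computing enable Internet of Things," arXiv:2108.01919, 2021.

[13] J. Gong, Q. Kuang, and X. Chen, "Joint transmission and computing scheduling for status update with mobile edge computing," arXiv:2002.09719, 2020.
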